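# On the Failure of Incentive Compatibility in Penalized Regression: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eliaz and Spiegler (2022) showed that a penalized regression on two or more binary covariates can induce an agent to misreport, even though its sole purpose is to predict his ideal action. This note gives a short, self-contained proof. The variance of the prediction is the same for every report, so the agent cares only about its bias, and a single reflection of the normal density determines the sign of that bias. The argument covers every non-zero combination of the $L_0$, $L_1$ and $L_2$ penalties. It also handles sparse, symmetric and i.i.d. priors.

## 1 Introduction

A prediction system that discards or shrinks regression coefficients makes systematic errors. A user who anticipates these errors may try to undo them by entering false information about himself. He can have a reason to do so even when the system is designed entirely for his benefit.

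Eliaz and Spiegler (2022), henceforth ES, study this possibility in a model with binary characteristics, a balanced sample and normal noise. A statistician fits a penalized regression to data on other people and evaluates it at the characteristics that an agent reports. *Is honesty optimal whatever the agent believes about the true coefficients?* The first main result of ES, their Proposition 2, is that when the penalty selects variables, the answer is negative as soon as there are two characteristics.

This note proves that theorem from three observations. First, the centered covariates are orthonormal, which gives both the estimator and the independence of its components. Second, a lie only reverses the signs of some independent terms in the prediction, so it leaves the variance unchanged. Third, pairing each realization $z$ of a least-squares coefficient with $-z$ shows that the expected estimate lies strictly between zero and the truth. A profitable lie can then be written down at once. The complete proof consists of Lemmas 1–3 and a few lines in Section 4.3, and it uses no result from ES.

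The same observations deliver the positive results of ES for restricted classes of priors. They also show that two statements in that paper need amendment: a remark on Ridge regression, and the characterization for i.i.d. priors.

## 2 Related literature

The model, the theorem and the idea of lying about one variable to offset the bias in another all belong to ES. Theirs is the only earlier proof of the theorem that I know. (My references to their text follow the manuscript dated January 10, 2022.)

That proof rests on four lemmas. The first solves for the estimator through first-order conditions and a comparison of residual sums of squares, and the second establishes independence. The third bounds the expected estimate. It writes this expectation in terms of the normal distribution function, integrates by parts, and compares the resulting area with a trapezoid in two cases. It also imports a sign inequality from the one-variable analysis of Eliaz and Spiegler (2019). The fourth derives the incentive constraint by expanding the loss and conditioning on the set of selected variables.

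Here one orthogonal projection replaces the first two lemmas, and one integral with a non-negative integrand replaces the third, including its imported part. The constancy of the variance replaces the fourth. ES themselves describe incentive compatibility as a trade-off between bias and variance. The point used below is that, in their model, the variance side of this trade-off vanishes.

The statistical tools are standard. Penalized regression in an orthogonal design is well known to reduce to coordinatewise thresholding (Donoho and Johnstone (1994), Tibshirani (1996)). Comparing a normal density at $z$ and $-z$ is a familiar device, used for instance to show that taking positive parts improves the James–Stein estimator (Lehmann and Casella (1998, Ch. 5)).

In subsequent work, Caner and Eliaz (2024) give sufficient conditions for the Lasso to be incentive-compatible asymptotically, whereas the sample size here is fixed. A separate literature studies agents whose objectives conflict with the learner's, as in Dekel et al. (2010) and Hardt et al. (2016).

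## 3 A Model

The model is that of ES. An agent privately knows his type $x\in X=\{0,1\}^K$. His loss from an action $a\in\mathbb R$ is $(a-f(x))^2$, where

$$f(x)=\beta_0+\sum_{k=1}^K\beta_kx_k .$$

For each $x\in X$, a statistician has $N\ge1$ observations $y_x^n=f(x)+\varepsilon_x^n$, which the agent does not see. The errors are independent $N(0,\sigma^2)$ variables, with $\sigma>0$. Let $P=2^KN$ be the sample size. The statistician chooses $b_0,\dots,b_K$ to minimize

$$\frac1P\sum_{x,n}\Big(y_x^n-b_0-\sum_{k=1}^Kb_kx_k\Big)^2+\sum_{k=1}^Kp(b_k),\qquad p(b)=c_0\mathbf 1_{b\ne0}+c_1|b|+c_2b^2, \tag{1}$$

where $c_0,c_1,c_2\ge0$. Ties are resolved in favor of including a variable. Call the estimator *penalized* if at least one of the three costs is positive. Otherwise it is OLS.

The agent submits a report $r\in X$, and the resulting action is $a(r)=b_0+\sum_{k=1}^K b_kr_k$.

### 3.1 Solving for the Estimator

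Recode the characteristics as signs, $u_k(x)=2x_k-1$. Then

$$f(x)=\bar f+\frac12\sum_{k=1}^K\beta_ku_k(x),\qquad\text{where } \bar f=\beta_0+\frac12\sum_{k=1}^K\beta_k .$$

Let $\bar y$ be the mean of all observations. Let $z_k$ be the mean of those with $x_k=1$ minus the mean of those with $x_k=0$. Finally, put $\tau=2c_1+2\sqrt{c_0(1+4c_2)}$ and

$$T(z)=\begin{cases}\operatorname{sign}(z)\,\dfrac{|z|-2c_1}{1+4c_2}&\text{if }|z|\ge\tau,\\[4pt] 0&\text{if }|z|<\tau .\end{cases} \tag{2}$$

**Lemma 1** *The variables $\bar y,z_1,\dots,z_K$ are independent, with $\mathbb E\bar y=\bar f$ and $z_k\sim N(\beta_k,v)$, where $v=4\sigma^2/P$. The statistician's action is*

$$a(r)=\bar y+\frac12\sum_{k=1}^KT(z_k)\,u_k(r). \tag{3}$$

The main result needs only the following features of (2).

**(S)** *The function $T$ is odd. On $(0,\infty)$, $T(z)$ is non-negative, and it is positive on some interval. If the estimator is penalized, the same is true of $z-T(z)$.*

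For the last claim, take the interval $(0,\tau)$ if $c_0+c_1>0$, and $(0,\infty)$ if $c_2>0$. The constants in (2), which I derive directly from (1), differ from those displayed in Lemma 1 of ES. Their formula also satisfies (S), so the proof applies to either version.

### 3.2 Incentive Compatibility

Write $L(r\mid x,\beta)=\mathbb E_\varepsilon\,(a(r)-f(x))^2$ for the expected loss of type $x$ who reports $r$.

**Definition 1** *The estimator is **incentive-compatible at a prior** over $\beta$ if $\mathbb E_\beta L(x\mid x,\beta)\le\mathbb E_\beta L(r\mid x,\beta)$ for all $x,r\in X$.*

**Definition 2** *The estimator is **incentive-compatible** if these inequalities hold for all priors, including those concentrated on a single $\beta$.*

## 4 Analysis

### 4.1 Preliminary Observations

Let

$$e(t)=\mathbb E\,T(t+Z),\qquad Z\sim N(0,v),$$

be the expected estimate of a coefficient whose true value is $t$. Given $x$, identify a report with the set $M=\{k\mid r_k\ne x_k\}$ of characteristics that it misstates.

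The terms in (3) are independent, and the report controls only their signs. It can therefore move the mean of the action but not its variance.

**Lemma 2** *There is a number $V(\beta)\ge0$, which depends on neither $x$ nor $r$, such that*

$$L(r\mid x,\beta)=V(\beta)+\tfrac14B_M^2, \tag{4}$$

*where*

$$B_M=\sum_{k=1}^Ku_k(x)\,d_k,\qquad d_k=\begin{cases}\beta_k-e(\beta_k)&\text{if }k\notin M,\\ \beta_k+e(\beta_k)&\text{if }k\in M.\end{cases}$$

The next lemma says that the shrinkage described in (S) survives averaging over the noise, and becomes strict.

**Lemma 3** *The function $e$ is odd, and $e(t)>0$ for all $t>0$. If the estimator is penalized, then also $e(t)<t$ for all $t>0$.*

### 4.2 The OLS Benchmark

Without a penalty, $T(z)=z$ and $e(t)=t$. Truth-telling then gives $B_\varnothing=0$, which minimizes (4).

**Proposition 1** *If $c_0=c_1=c_2=0$, truth-telling is optimal for every type and every prior.*

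Normality is not needed for this case. When $T$ is the identity, the proof of Lemma 2 only requires $\bar y,z_1,\dots,z_K$ to be uncorrelated, which holds for any i.i.d. errors with mean zero and finite variance.

### 4.3 Failure of Incentive Compatibility

We can now prove the main theorem. ES establish it for $c_0+c_1>0$.

**Proposition 2** *If $K\ge2$, every penalized estimator violates incentive compatibility. In fact, for every type $x$ there is a $\beta$ at which misreporting $x_1$ is strictly profitable.*

**Proof.** Put $s=\frac12(1-e(1))$. By Lemma 3, $s>0$ and hence $e(s)>0$. Choose

$$\beta_1=-s\,u_1(x),\qquad\beta_2=u_2(x),$$

and let all other coefficients be zero. Since $e$ is odd, the truthfully reported second variable contributes $1-e(1)=2s$ to $B_M$, and variables $3,\dots,K$ contribute nothing. The first variable contributes $-s+e(s)$ if it is reported truthfully, and $-s-e(s)$ otherwise. Thus

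$$B_\varnothing=s+e(s),\qquad B_{\{1\}}=s-e(s).$$

By (4), the lie reduces the expected loss by $s\,e(s)>0$. ■

*Comment: Ridge regression*

In Section 4.2 of their paper, ES remark that the incentive compatibility of OLS carries over to a pure Ridge penalty. Proposition 2 shows that it does not when $K\ge2$. For example, let $c_0=c_1=0$, $c_2=\frac14$, $x=(1,1)$ and $(\beta_0,\beta_1,\beta_2)=(0,-\frac14,1)$. The ideal action is $\frac{12}{16}$. The mean action is $\frac9{16}$ under the truthful report and $\frac{11}{16}$ under the report $(0,1)$, and the two variances are equal. Shrinkage alone is thus enough to create the incentive problem.

### 4.4 Incentive Compatibility for Restricted Classes of Priors

This subsection is not needed for the main theorem. It applies (4) to the other classes of beliefs that ES consider.

*Ultra-sparse and symmetric priors*

By Lemma 3, $e(\beta_k)$ has the sign of $\beta_k$. Misreporting $x_k$ therefore weakly raises $d_k^2$, and a lie can pay only through the cross terms in $B_M^2$. These vanish in the following two cases, which are Corollary 1 and Proposition 3 of ES.

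**Proposition 3** *The estimator is incentive-compatible at any prior under which either*

*(i) at most one of $\beta_1,\dots,\beta_K$ is non-zero, with probability one; or*

*(ii) $\beta_1,\dots,\beta_K$ are independent, and each is symmetric about zero.*

*I.i.d. priors*

Now let $\beta_1,\dots,\beta_K$ be i.i.d. with finite variance. Define

$$\mu=\mathbb E\beta_1,\qquad\eta=\mathbb E\,e(\beta_1),\qquad\gamma=\operatorname{Cov}(\beta_1,e(\beta_1)),\qquad\theta=\eta(\mu-\eta).$$

Let $U(x)=\sum_ku_k(x)$ be the number of 1's in $x$ minus the number of 0's.

**Proposition 4** *At such a prior, $\gamma\ge0$, and the deviation $M$ raises the expected loss of type $x$ by*

$$C(M)=\gamma|M|+\eta^2q^2+\theta\,q\,U(x),\qquad\text{where } q=\sum_{k\in M}u_k(x). \tag{5}$$

*If $M$ is profitable, then so is some one-element subset of $M$. Hence truth-telling is optimal for type $x$ if and only if*

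$$\gamma+\eta^2+\theta\,u_k(x)\,U(x)\ge0\quad\text{for all }k. \tag{6}$$

In particular, a type with equally many 0's and 1's never gains from lying, which is Corollary 2 of ES. For $K\ge2$, the extreme values of $u_k(x)U(x)$ are $2-K$ and $K$. The estimator is therefore incentive-compatible at the prior exactly when

$$\gamma+\eta^2\ge\max\{\theta(K-2),\,-\theta K\}. \tag{7}$$

*Comment: The minority deviation*

Proposition 4 of ES tests incentive compatibility against the deviation $M^*$, which misreports all $m^*\le K/2$ characteristics that take the less frequent value in $x$. For $m^*\ge1$, (5) shows that $M^*$ is unprofitable if and only if

$$\gamma+\eta^2m^*-\theta(K-2m^*)\ge0. \tag{8}$$

This is their inequality in the present notation. Suppose $\theta\ge0$, as is the case when the coefficients are known to be non-negative. Then (8) is most demanding at $m^*=1$, where it coincides with (7). This proves their equivalence, with the test imposed on every type that has $m^*\ge1$.

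Neither qualification can be dropped. First, the test is not valid type by type. Take the Ridge estimator above, with $K=8$, $m^*=3$ and $\beta_k=2$ for all $k$. Then $\gamma=0$ and $\eta=\theta=1$. By (5), $C(M^*)=3$, while $C(\{k\})=-1$ for each $k\in M^*$.

Second, $\theta$ can be negative. Take $c_1>0=c_0=c_2$ and $v=1$. Since $e(t)\ge t-2c_1$ and $e(1)<1$, there is a $t>0$ with $e(t)>t\,e(1)$. Let $\beta_k$ equal $t$ with probability $1/(1+t)$, and $-1$ otherwise. Then $\mu=0<\eta$, so $\theta=-\eta^2<0$, and (8) holds for every type. Yet (7) fails if we choose $K>1+\gamma/\eta^2$, with $\sigma^2=P/4$ so that $v$ remains 1.

## 5 Conclusion

With a balanced sample and normal noise, the agent's report affects his loss only through the bias of the prediction. Any penalty pulls every non-zero coefficient toward zero on average, without eliminating it. The agent can therefore use a small coefficient to repair the shortfall in a large one. When $K\ge2$, OLS is the only incentive-compatible member of the family (1).

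The argument relies on the independence in Lemma 1. With unbalanced samples or non-normal errors, the report may also affect the variance, and (4) need not hold.

## Appendix: Proofs

**Proof of Lemma 1**

Regard $y,f,1,u_1,\dots,u_K$ as vectors indexed by the $P$ observations, with inner product $\langle g,h\rangle=P^{-1}\sum_{x,n}g_x^nh_x^n$. The vectors $1,u_1,\dots,u_K$ are orthonormal, because $u_k^2=1$ and flipping $x_k$ reverses the signs of $u_k$ and of $u_ku_j$ for $j\ne k$. The coordinates of $y$ along these vectors are $\bar y,z_1/2,\dots,z_K/2$, and those of $f$ are $\bar f,\beta_1/2,\dots,\beta_K/2$.

Since $y=f+\varepsilon$, orthonormality implies that these coordinates of $y$ are uncorrelated, each with variance $\sigma^2/P$ and with the corresponding coordinate of $f$ as its mean. They are jointly normal, and hence independent.

The fitted vector is $\alpha+\frac12\sum_kb_ku_k$, where $\alpha=b_0+\frac12\sum_{k\ge1}b_k$ can be chosen freely in place of $b_0$. By Pythagoras' theorem, (1) differs by a constant from

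$$(\alpha-\bar y)^2+\frac14\sum_{k=1}^K\big[(b_k-z_k)^2+4p(b_k)\big].$$

Thus $\alpha=\bar y$, and it remains to minimize $(b-z)^2+4p(b)$ over a scalar $b$.

By symmetry, assume $z\ge0$. Every $b<0$ is strictly worse than $b=0$. The value at $b>0$ minus the value at zero is

$$(1+4c_2)b^2-2(z-2c_1)b+4c_0 .$$

If $z\le2c_1$, this is positive. Otherwise it is smallest at $b=(z-2c_1)/(1+4c_2)$, where it is non-positive exactly when $z\ge\tau$. Hence $b_k=T(z_k)$, which gives (3). ■

**Proof of Lemma 2**

Since $|T(z)|\le|z|$, the terms in (3) have finite variance. They are independent and $u_k(r)^2=1$, so

$$\operatorname{Var}a(r)=\operatorname{Var}\bar y+\frac14\sum_{k=1}^K\operatorname{Var}T(z_k)$$

does not depend on $r$. Call it $V(\beta)$. Moreover,

$$f(x)-\mathbb E\,a(r)=\frac12\sum_{k=1}^K\big[\beta_ku_k(x)-e(\beta_k)u_k(r)\big]=\frac12B_M .$$

Mean squared error equals variance plus squared bias, which gives (4). ■

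**Proof of Lemma 3**

Let $\varphi$ be the density of $Z$, and let $h(z)$ be either of the odd functions $T(z)$ and $z-T(z)$. Pairing $z$ with $-z$ gives

$$\mathbb E\,h(t+Z)=\int_0^\infty h(z)\,\big[\varphi(z-t)-\varphi(z+t)\big]\,dz .$$

The bracket is odd in $t$. It is positive when $z,t>0$, because $|z-t|<z+t$. By (S), the choice $h=T$ shows that $e$ is odd and that $e(t)>0$ for $t>0$. If the estimator is penalized, the choice $h(z)=z-T(z)$ shows that $t-e(t)>0$ for $t>0$. ■

**Proof of Proposition 3**

Fix $M$. Each $d_k$ is an odd function of $\beta_k$. In case (i), at most one $d_k$ is non-zero, so $B_M^2=\sum_kd_k^2$. In case (ii), condition on $|\beta_1|,\dots,|\beta_K|$. The $d_k$ then have fixed magnitudes and independent, equally likely signs, so the conditional mean of $B_M^2$ is $\sum_kd_k^2$.

Since $\beta_ke(\beta_k)\ge0$, the choice $M=\varnothing$ minimizes every term of this sum. Taking expectations in (4), whose terms are non-negative, completes the proof. ■

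**Proof of Proposition 4**

By (2), $T$ is non-decreasing, and hence so is $e$. If $\beta_1'$ is an independent copy of $\beta_1$, then

$$2\gamma=\mathbb E\big[(\beta_1-\beta_1')(e(\beta_1)-e(\beta_1'))\big]\ge0 .$$

This is Chebyshev's covariance inequality, which ES also use.

Let $S=\sum_{k\in M}u_k(x)e(\beta_k)$, so that $B_M=B_\varnothing+2S$. By (4), $C(M)=\mathbb E_\beta[S(B_\varnothing+S)]$, where

$$B_\varnothing+S=\sum_{k\in M}u_k(x)\beta_k+\sum_{k\notin M}u_k(x)\big(\beta_k-e(\beta_k)\big).$$

The two factors have means $\eta q$ and $\eta q+(\mu-\eta)U(x)$. By independence, their covariance is $\gamma|M|$. This proves (5).

Suppose $C(M)<0$. Since $\gamma\ge0$, we have $q\ne0$, so there is a $k\in M$ with $u_k(x)=\operatorname{sign}q$. Because $|M|\ge|q|$ and $q^2\ge|q|$,

$$0>C(M)\ge|q|\,\big[\gamma+\eta^2+\theta\,u_k(x)U(x)\big]=|q|\,C(\{k\}).$$

Thus $\{k\}$ is profitable. Condition (6) says precisely that no one-element deviation is profitable. ■
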